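\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Bounds on the total yield of excess demons in linear overdamped Langevin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The geometric decomposition of information flow separates housekeeping demons, which survive in a steady state, from excess demons, which appear only in transients. We ask how much a demon can gain over a whole transient, for bipartite overdamped Langevin systems with linear forces at a uniform temperature. We call minus the time-integrated apparent entropy production of the target subsystem the yield. In a harmonic potential of constant stiffness, we prove that the yield never exceeds the initial mutual information. This holds for any number of coordinates, any duration, and any initial distribution with finite second moments and entropies, and it is sharp. The bound has the form known for a frozen memory, although the demon moves and the integrated information flow can be arbitrarily negative. For a stable, constant, nonconservative drift matrix and a Gaussian initial state, the yield of the excess demon exceeds the initial mutual information by at most $32d^{\rm X}\|\m\Omega\|\tau$. Here $d^{\rm X}$ is the dimension of the target, $\m\Omega$ is the antisymmetric part of the drift matrix, and $\tau$ is the duration. An example shows that linear growth in $\|\m\Omega\|\tau$ does occur, even when the target receives no feedback.
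\end{abstract}

\maketitle

\section{Introduction}

A subsystem $\rm X$ that interacts with a partner $\rm Y$ can have a negative apparent entropy production, in which case $\rm Y$ acts as Maxwell's demon. If $\rm Y$ is a frozen memory, the total violation of the second law is at most the decrease of the mutual information~\cite{SU}. If $\rm Y$ moves, it can keep measuring $\rm X$. The general bounds then contain the transfer entropy~\cite{IS} or the time integral of the information flow~\cite{AJM,HE}, and neither is limited by the initial correlation.

Maekawa \emph{et al.}~\cite{Maekawa} split the information flow into excess and housekeeping parts, and Ito \emph{et al.}~\cite{Ito} developed this decomposition for overdamped Langevin systems. Each part defines its own demon. The excess demon disappears in the steady state, but the numerical study of linear relaxation in Ref.~\cite{Ito} finds it over most of the parameter range, sometimes repeatedly during one relaxation. The natural measure of a transient demon is its total gain. How large can this be? Can a demon that is simply left to relax profit from what it learns on the way?

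The available results do not decide this. The finite-time bound of Ref.~\cite{Ito}, which builds on Ref.~\cite{MSD}, involves the time integral of a conditional Fisher information. It diverges with the duration whenever the final state is correlated, even for relaxation to equilibrium. For linear systems, the impossibility of absorption refrigeration~\cite{MP,FE} and the demons produced by nonreciprocal coupling~\cite{LK,Leighton} concern steady states. The optimal linear demon of Ref.~\cite{Sandberg} uses active feedback and is limited by the transfer entropy. Other recent work treats harmonic auxiliary variables as part of a non-Markovian bath~\cite{Funo,DK}. In our question the initial state of $\rm Y$ is arbitrary, and the energy passed to $\rm Y$ is not counted as heat.

We answer the question for linear forces. In a harmonic potential of constant stiffness, a moving demon obeys the inequality of a frozen memory that stores its initial state (Theorem~\ref{th1}). An initially uncorrelated $\rm Y$ therefore never makes a net gain, however large it is and however much free energy it has. We then bound the additional gain allowed by a time-dependent or nonreciprocal perturbation of a positive semidefinite stiffness (Theorem~\ref{th2}). This gives a bound on the excess demon in every stable linear Gaussian relaxation, which does not involve the stiffness or the Fisher information (Theorem~\ref{th3}).

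Section~\ref{sec2} recalls the definitions and the known bounds. Section~\ref{sec3} contains the three theorems. The examples in Sec.~\ref{sec4} show that the first is sharp and that the last has the right order of growth. Section~\ref{sec5} discusses what remains open, and the appendices supply the longer calculations.

\section{Review on information thermodynamics}
\label{sec2}

\subsection{Setup}

Let $\bs z=(\bs x,\bs y)$ have dimension $d^{\rm X}+d^{\rm Y}$. The temperature is uniform, and the diffusion matrix $\m D$ is constant, positive definite and block diagonal. The substitution $\bs z\to\m D^{-1/2}\bs z$ preserves the two subsystems, their entropy changes and their heats. With $k_{\rm B}=T=1$, a linear system thus takes the form
\begin{align}
\dot{\bs z}_t=-\m M_t\bs z_t+\bs b_t+\sqrt2\,\bs\xi_t ,
\label{langevin}
\end{align}
where $\bs\xi_t$ is standard white Gaussian noise independent of $\bs z_0$, and $\m M_t$ and $\bs b_t$ are deterministic and continuous. The force is conservative exactly when $\m M_t$ is symmetric.

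The matrices $\m\Pi$ and $\m\Pi^{\rm Y}$ select the components $\bs x$ and $\bs y$. We write $\|\cdot\|$ for the Frobenius norm, $\succeq$ for the positive semidefinite order, $H$ for the differential entropy, and $I_t=I(\bs x_t;\bs y_t)$ for the mutual information. Throughout, $\bs z_0$ has finite second moments, and $H(\bs x_0)$ and $I_0$ are finite.

\subsection{Apparent entropy production and yield}

The bath of $\rm X$ gains entropy at a rate equal to the force on $\rm X$ integrated against the flux of $\rm X$. After an integration by parts, the total over $[0,\tau]$ is
\begin{align}
S^{\rm bath;X}_\tau=\int_0^\tau dt\,\big[\E|\m\Pi(\m M_t\bs z_t-\bs b_t)|^2-\tr(\m\Pi\m M_t\m\Pi^\top)\big].
\label{bath}
\end{align}
The apparent entropy production rate is $\sigma^{\rm X}_t=d_tH(\bs x_t)+\dot S^{\rm bath;X}_t$. We define the \emph{yield} of the demon by
\begin{align}
\Gamma_\tau:=-\int_0^\tau dt\,\sigma^{\rm X}_t=H(\bs x_0)-H(\bs x_\tau)-S^{\rm bath;X}_\tau .
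\end{align}
The second law of information thermodynamics is $\sigma^{\rm X}_t\ge\dot I^{\rm X}_t$, where $\dot I^{\rm X}_t$ is the part of $d_tI_t$ due to the flux of $\rm X$. When $\rm Y$ does not move, it integrates to~\cite{SU}
\begin{align}
\Gamma_\tau\le I_0-I(\bs x_\tau;\bs y_0).
\label{frozen}
\end{align}

\subsection{Geometric decomposition}

There is a unique conservative force that generates the same distributions $p_t$ as the actual force~\cite{DSI}. The excess quantities $\sigma^{\rm ex;X}_t$ and $\dot I^{\rm ex;X}_t$ of Ref.~\cite{Ito} are $\sigma^{\rm X}_t$ and $\dot I^{\rm X}_t$ evaluated for this conservative process. The housekeeping information flow is $\dot I^{\rm hk;X}_t=\dot I^{\rm X}_t-\dot I^{\rm ex;X}_t$. Adding the nonnegative partial housekeeping entropy production rate to it gives $\sigma^{\rm hk;X}_t$. We define $\Gamma^{\rm ex}_\tau$ and $\Gamma^{\rm hk}_\tau$ as minus the integrals of $\sigma^{\rm ex;X}_t$ and $\sigma^{\rm hk;X}_t$. For a conservative force, $\Gamma^{\rm ex}_\tau=\Gamma_\tau$.

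If $p_t$ is Gaussian with covariance $\m V_t\succ0$, the conservative process is again linear~\cite{Sekizawa,Ito}. Its symmetric drift matrix $\m K^*_t$ solves
\begin{align}
\m K^*_t\m V_t+\m V_t\m K^*_t=\m M_t\m V_t+\m V_t\m M_t^\top .
\label{pseudo}
\end{align}
The gradient of its velocity field, $\m S_t=\m V_t^{-1}-\m K^*_t$, satisfies $\m S_t\m V_t+\m V_t\m S_t=\dot{\m V}_t$. Integration by parts gives
\begin{align}
\dot I^{\rm X}_t=d_tH(\bs x_t)-\tr[\m\Pi(\m V_t^{-1}-\m M_t)\m\Pi^\top],\qquad
\dot I^{\rm ex;X}_t=d_tH(\bs x_t)-\tr(\m\Pi\m S_t\m\Pi^\top).
\label{flows}
\end{align}
When the mean stays zero,
\begin{align}
\sigma^{\rm ex;X}_t=\dot I^{\rm ex;X}_t+\tr(\m\Pi\m S_t\m V_t\m S_t\m\Pi^\top).
\label{sigmaex}
\end{align}

In this notation, the finite-time bound of Ref.~\cite{Ito} is
\begin{align}
\Gamma^{\rm ex}_\tau\le\frac14\int_0^\tau dt\,\mathcal I^{\rm Fisher;X}_t-\frac{\mathcal W_2(p^{\rm X}_0,p^{\rm X}_\tau)^2}{\tau},
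\label{fisher}
\end{align}
where $\mathcal I^{\rm Fisher;X}_t=\E|\nabla_{\bs x}\ln p_t(\bs y|\bs x)|^2$ and $\mathcal W_2$ is the $2$-Wasserstein distance.

\section{Main results}
\label{sec3}

\subsection{Yield in a harmonic potential}

\begin{theorem}
\label{th1}
Let $\m M_t=\m K$ be constant and symmetric, and let $\bs b_t$ be arbitrary. For every $\tau>0$ and every initial distribution allowed in Sec.~\ref{sec2},
\begin{align}
\Gamma^{\rm ex}_\tau=\Gamma_\tau\le I_0-I(\bs x_\tau;\bs y_0)-\frac{|\E\bs x_\tau-\E\bs x_0|^2}{\tau}-\frac12\big\|\m\Pi^{\rm Y}e^{-\m K\tau}\m\Pi^\top\big\|^2 .
\label{main}
\end{align}
In particular, $\Gamma_\tau\le I_0$. Moreover, $S^{\rm bath;X}_\tau\ge-d^{\rm X}/2$.
\end{theorem}

The state need not be Gaussian, and $\m K$ need not be positive, so unstable modes that amplify a signal are included. Equation~\eqref{main} implies the frozen-memory bound [Eq.~\eqref{frozen}] although $\rm Y$ moves. Its last term is an extra loss, equal to half the squared response of $\rm Y$ to $\rm X$. If $I_0=0$, the ordinary second law $\int_0^\tau dt\,\sigma^{\rm X}_t\ge0$ holds for the subsystem at all times. The final statement limits the heat drawn from the bath of $\rm X$ to $k_{\rm B}T/2$ per coordinate, whatever $\rm Y$ knows.

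The proof has two steps. We first express the problem through the response of $\rm X$ to its own initial position. We then show that a rapid decay of this response costs heat, while a slow decay lets noise accumulate and raises the entropy.

\subsection{Reduction to response and noise}

This step holds for any $\m M_t$. Let $\m P(t,s)$ be the propagator of $\dot{\bs z}=-\m M_t\bs z$, and define
\begin{align}
&\m G_t=\m\Pi\m P(t,0)\m\Pi^\top,\qquad \m G=\m G_\tau,\qquad \m A=2\int_0^\tau dt\,\dot{\m G}_t^\top\dot{\m G}_t,\nonumber\\
&\m W_t=2\int_0^tds\,\m P(t,s)\m P(t,s)^\top,\qquad \m N=\m\Pi\m W_\tau\m\Pi^\top,\nonumber\\
&q=\int_0^\tau dt\,\tr\big[\m\Pi(\m M_t\m W_t\m M_t^\top-\m M_t)\m\Pi^\top\big].
\label{defs}
\end{align}
Let $\m C$ be the covariance of $\tilde{\bs x}=\bs x_0-\E[\bs x_0|\bs y_0]$. It is positive definite because $H(\bs x_0|\bs y_0)$ is finite.

\begin{lemma}
\label{reduction}
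With $\Psi=\ln\det(\m N+\m G\m C\m G^\top)-\ln\det\m C+\tr(\m C\m A)$, we have $S^{\rm bath;X}_\tau\ge q$ and
\begin{align}
\Gamma_\tau\le I_0-I(\bs x_\tau;\bs y_0)-\frac{|\E\bs x_\tau-\E\bs x_0|^2}{\tau}-q-\frac\Psi2 .
\label{red}
\end{align}
\end{lemma}

\begin{proof}
By linearity, $\bs z_t=\m P(t,0)\m\Pi^\top\tilde{\bs x}+\bs\mu_t+\bs\zeta_t$. Here $\bs\mu_t=\E[\bs z_t|\bs y_0]$, and $\bs\zeta_t$ is a centered Gaussian vector with covariance $\m W_t$, independent of $\bs z_0$. The force on $\rm X$ is $\dot{\m G}_t\tilde{\bs x}+\m\Pi\dot{\bs\mu}_t-\m\Pi\m M_t\bs\zeta_t$, and these three terms are orthogonal in mean square. Equation~\eqref{bath} becomes
\begin{align}
S^{\rm bath;X}_\tau=\frac12\tr(\m C\m A)+\int_0^\tau dt\,\E|\m\Pi\dot{\bs\mu}_t|^2+q .
\label{bathsplit}
\end{align}
The integral is at least $|\E\bs x_\tau-\E\bs x_0|^2/\tau$ by Jensen's inequality.

Put $\bs u=\m G\tilde{\bs x}+\m\Pi\bs\zeta_\tau$. Given $\bs y_0$, the pair $(\bs x_0,\bs x_\tau)$ is a translate of $(\tilde{\bs x},\bs u)$. The chain rule therefore gives
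\begin{align}
H(\bs x_\tau)-H(\bs x_0)=I(\bs x_\tau;\bs y_0)-I_0+H(\m\Pi\bs\zeta_\tau)-H(\tilde{\bs x}|\bs u,\bs y_0).
\end{align}
The error of the best linear estimate of $\tilde{\bs x}$ from $\bs u$ has covariance $(\m C^{-1}+\m G^\top\m N^{-1}\m G)^{-1}$, and the Gaussian entropy with this covariance bounds $H(\tilde{\bs x}|\bs u,\bs y_0)$ from above. Hence the difference of the last two entropies is at least half of
\begin{align}
\ln\det\m N+\ln\det(\m C^{-1}+\m G^\top\m N^{-1}\m G)=\ln\det(\m N+\m G\m C\m G^\top)-\ln\det\m C .
\label{detid}
\end{align}
Adding Eq.~\eqref{bathsplit} proves Eq.~\eqref{red}.
\end{proof}

To remove the dependence on the initial state, we define, for Hermitian $\m A,\m R\succeq0$,
\begin{align}
\F(\m A,\m R)=\inf_{\m C\succ0}\big[\ln\det(\m C^{-1}+\m R)+\tr(\m C\m A)\big],
\end{align}
where $\m C$ ranges over Hermitian matrices. This function increases in both arguments. For invertible $\m Z$, a change of variable in the infimum shows that
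\begin{align}
\F(\m Z^\dagger\m A\m Z,\m Z^\dagger\m R\m Z)=\F(\m A,\m R)+2\ln|\det\m Z| ,
\label{congruence}
\end{align}
where $\dagger$ is the conjugate transpose. We also define $\psi$ on $\mathbb R$ by
\begin{align}
\psi(\gamma^{-1}-\gamma)=1-\gamma^2-2\ln\gamma\qquad(\gamma>0).
\label{psi}
\end{align}
Since $\psi'=2\gamma$, it is increasing and concave. Appendix~\ref{appA} proves the following facts.

\begin{lemma}
\label{Flemma}
{\rm(a)} If $\m T$ is a square matrix with eigenvalues $\omega_i$, then $\F(\m T^\dagger\m T,\m I)\ge\sum_i\psi(|\omega_i|)$.

{\rm(b)} There is a $2$-Lipschitz function $\chi:[0,1]\to[0,1]$ with the following property. If $\m A+\m R\succ0$ and $(\m A+\m R)^{-1}\m A$ has eigenvalues $s_i^2$ with $s_i\ge0$, then $\F(\m A,\m R)=\ln\det(\m A+\m R)+\sum_i\chi(s_i)$.
\end{lemma}

\subsection{Balance of heat and entropy}

We now take $\m M_t=\m K$ constant and symmetric. Then $\m G_t=\m\Pi e^{-\m Kt}\m\Pi^\top$ is positive definite, and $\m\Pi^\top\m\Pi\preceq\m I$ gives $\m G_{2t}\succeq\m G_t^2$. We also have $\m K\m W_t\m K-\m K=-\m Ke^{-2\m Kt}$. Consequently,
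\begin{align}
\m N=2\int_0^\tau dt\,\m G_{2t}\succeq2\int_0^\tau dt\,\m G_t^2,\qquad q=-\frac12\tr(\m I-\m G_{2\tau}).
\label{harmonic}
\end{align}
The next lemma is the central estimate. It does not require the matrices $\m G_t$ to commute.

\begin{lemma}
\label{balance}
For constant symmetric $\m K$, we have $\ln\det\m N+\F(\m A,\m G\m N^{-1}\m G)\ge\tr(\m I-\m G^2)$.
\end{lemma}

\begin{proof}
Let $\m J=-2\int_0^\tau dt\,\m G_t\dot{\m G}_t$. Its symmetric part is $\m I-\m G^2$. By Eq.~\eqref{harmonic},
\begin{align}
\begin{pmatrix}\m N&-\m J\\-\m J^\top&\m A\end{pmatrix}\succeq2\int_0^\tau dt\begin{pmatrix}\m G_t\\ \dot{\m G}_t\end{pmatrix}\begin{pmatrix}\m G_t&\dot{\m G}_t\end{pmatrix}\succeq0,
\end{align}
so $\m A\succeq\m J^\top\m N^{-1}\m J$. We apply Eq.~\eqref{congruence} with $\m Z=\m N^{-1/2}\m G$, and Lemma~\ref{Flemma}(a) with $\m T=\m N^{-1/2}\m J\m G^{-1}\m N^{1/2}$. Since $\psi$ increases, this gives
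\begin{align}
\ln\det\m N+\F(\m A,\m G\m N^{-1}\m G)\ge2\ln\det\m G+\sum_i\psi({\rm Re}\,\omega_i).
\label{step}
\end{align}
The $\omega_i$ are also the eigenvalues of the similar matrix $\m G^{-1/2}\m J\m G^{-1/2}$, whose Hermitian part is $\m G^{-1}-\m G$. In an orthonormal basis that triangularizes this matrix, the numbers ${\rm Re}\,\omega_i$ are the diagonal entries of $\m G^{-1}-\m G$. This is the argument behind Ky Fan's majorization theorem~\cite{Bhatia}. Jensen's inequality for the concave function $\psi$ and Eq.~\eqref{psi} now give
\begin{align}
\sum_i\psi({\rm Re}\,\omega_i)\ge\tr\psi(\m G^{-1}-\m G)=\tr(\m I-\m G^2)-2\ln\det\m G .
\end{align}
Inserting this in Eq.~\eqref{step} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Equation~\eqref{detid} and Lemma~\ref{balance} give $\Psi\ge\tr(\m I-\m G^2)$. With Eq.~\eqref{harmonic},
\begin{align}
q+\frac\Psi2\ge\frac12\tr(\m G_{2\tau}-\m G_\tau^2)=\frac12\big\|\m\Pi^{\rm Y}e^{-\m K\tau}\m\Pi^\top\big\|^2 .
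\end{align}
Lemma~\ref{reduction} then yields Eq.~\eqref{main}, and also $S^{\rm bath;X}_\tau\ge q\ge-d^{\rm X}/2$.
\end{proof}

\subsection{Time-dependent and nonreciprocal perturbations}

For a nonconservative force, $\m K^*_t$ depends on time even when the actual drift does not. To treat the excess demon, we therefore need to know how Theorem~\ref{th1} changes under a time-dependent perturbation.

\begin{theorem}
\label{th2}
Let $\m M_t=\m K+\m B_t$, where $\m K\succeq0$ is constant and symmetric and $\|\m B_t\|\le\delta$ on $[0,\tau]$. For every initial distribution allowed in Sec.~\ref{sec2},
\begin{align}
\Gamma_\tau\le I_0-I(\bs x_\tau;\bs y_0)+16\,d^{\rm X}\delta\tau .
\end{align}
\end{theorem}

The proof is in Appendix~\ref{appB}. The matrix $\m B_t$ need not be symmetric, and $\delta\tau$ need not be small. The additional term is independent of $\m K$, $d^{\rm Y}$ and the initial state. It is thus the norm of the perturbation alone that limits the mean rate of any gain beyond the frozen-memory bound.

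\subsection{Yields of the excess and housekeeping demons}

\begin{theorem}
\label{th3}
Let $\m M=\m K+\m\Omega$ be constant, with $\m K$ symmetric and $\m\Omega$ antisymmetric. Suppose that the eigenvalues of $\m M$ have nonnegative real parts and that the initial state is a nondegenerate Gaussian. Then
\begin{align}
\Gamma^{\rm ex}_\tau\le I_0+32\,d^{\rm X}\|\m\Omega\|\tau,\qquad
\Gamma^{\rm hk}_\tau\le\sqrt{d^{\rm X}}\,\|\m\Omega\|\tau .
\label{exhk}
\end{align}
If $\m K\succeq0$, the constant $32$ can be replaced by $16$.
\end{theorem}

\begin{proof}
In an orthonormal eigenbasis of $\m V_t$, with eigenvalues $v_i$, Eq.~\eqref{pseudo} reads $(\m K^*_t-\m K)_{ij}=\m\Omega_{ij}(v_j-v_i)/(v_i+v_j)$. Therefore
\begin{align}
\|\m K^*_t-\m K\|\le\|\m\Omega\|
\label{close}
\end{align}
for every state. If $\m K\succeq0$, we apply Theorem~\ref{th2} to the conservative process with $\delta=\|\m\Omega\|$.

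In general, take a Schur form $\m M=\m U(\m\Lambda+\m T)\m U^\dagger$, with $\m U$ unitary, $\m\Lambda$ diagonal and $\m T$ strictly upper triangular. Then
\begin{align}
\|\m K-\m U({\rm Re}\,\m\Lambda)\m U^\dagger\|=\tfrac12\|\m T+\m T^\dagger\|=\tfrac12\|\m T-\m T^\dagger\|\le\|\m\Omega\| .
\end{align}
Here ${\rm Re}\,\m\Lambda\succeq0$, and the positive part $\m K_+$ is the positive semidefinite matrix nearest to $\m K$. Hence $\|\m K-\m K_+\|\le\|\m\Omega\|$, and Theorem~\ref{th2} applies with $\m K_+$ and $\delta=2\|\m\Omega\|$.

Finally, Eqs.~\eqref{flows} and~\eqref{close} give $\sigma^{\rm hk;X}_t\ge\dot I^{\rm hk;X}_t=\tr[\m\Pi(\m K-\m K^*_t)\m\Pi^\top]\ge-\sqrt{d^{\rm X}}\|\m\Omega\|$.
\end{proof}

The initial information enters only the excess bound. The Fisher bound [Eq.~\eqref{fisher}] can be the better one at short times or for weak correlations. At long times its slope is set by the stationary Fisher information, which grows with the overall stiffness of a coupled system. The slope in Eq.~\eqref{exhk} vanishes with the nonconservative force.

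\section{Examples}
\label{sec4}

All states in this section are centered Gaussians, and $\bs b_t=\bs0$.

\subsection{Two-dimensional Gaussian case}

Let $d^{\rm X}=d^{\rm Y}=1$, with variances $v_x,v_y$, covariance $c$, and correlation coefficient $\rho=\cos\theta$. The equation $\dot{\m V}=\m S\m V+\m V\m S$ has the components
\begin{align}
\dot v_x=2S_{xx}v_x+2S_{xy}c,\quad \dot v_y=2S_{yy}v_y+2S_{xy}c,\quad \dot c=(S_{xx}+S_{yy})c+S_{xy}(v_x+v_y).
\end{align}
They imply $\dot\rho=S_{xy}(v_x+v_y)(1-\rho^2)/\sqrt{v_xv_y}$. They also give $\dot I^{\rm ex;X}_t=S_{xy}c/v_x$ and $(\m S\m V\m S)_{xx}=\dot v_x^2/(4v_x)+S_{xy}^2v_y(1-\rho^2)$. Using $I_t=-\frac12\ln(1-\rho^2)$, we obtain
\begin{align}
\dot I^{\rm ex;X}_t=w\,d_tI_t,\qquad
\sigma^{\rm ex;X}_t=w\,d_tI_t+\frac{\dot v_x^2}{4v_x}+w^2v_x\dot\theta^2,\qquad w:=\frac{v_y}{v_x+v_y}.
\label{planar}
\end{align}
The integrated excess information flow is thus negative when correlation is created while $w$ is small and destroyed while $w$ is large.

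In the numerical model of Ref.~\cite{Ito}, $\m K\succ0$ and $\|\m\Omega\|=\sqrt2|r|$, where $r$ is the strength of the rotational force. Both initial states there have $\rho=\pm1/3$. Theorem~\ref{th3} gives $\Gamma^{\rm ex}_\tau\le\frac12\ln\frac98+16\sqrt2\,|r|\tau$. At $r=0$ the yield stays below $0.059$ forever, whereas the right-hand side of Eq.~\eqref{fisher} diverges.

\subsection{Conservative relaxation}

\emph{The bound $\Gamma_\tau\le I_0$ is sharp at every level of information.} Fix $a>0$, and for $\epsilon>0$ take
\begin{align}
\m K=\begin{pmatrix}1&-\epsilon\\-\epsilon&\epsilon+\epsilon^2\end{pmatrix},\qquad \m V_0=\m K^{-1}+a\,\bs u\bs u^\top .
\end{align}
Here $\bs u$ is the eigenvector for the smallest eigenvalue $\lambda\le\epsilon+\epsilon^2$, normalized by $u_x=1$. Then $\m V_t=\m K^{-1}+ae^{-2\lambda t}\bs u\bs u^\top$ and $(\m K^{-1})_{xx}=1+\epsilon$, so that
\begin{align}
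\Gamma_\infty=\frac12\ln\frac{1+\epsilon+a}{1+\epsilon}-\frac{\lambda a}2 .
\end{align}
Since $\m V_0^{-1}\preceq\m K$, we have $I_0=\frac12\ln[(\m V_0)_{xx}(\m V_0^{-1})_{xx}]\le\frac12\ln(1+\epsilon+a)$. As $\Gamma_\infty\le I_0$, both quantities tend to $\frac12\ln(1+a)$ when $\epsilon\to0$.

The heat bound is also sharp. For any $\m K\succ0$ in any dimension, Eqs.~\eqref{bathsplit} and~\eqref{harmonic} give $S^{\rm bath;X}_\infty\to-d^{\rm X}/2$ as $\m V_0\to0$.

\emph{The information flow itself obeys no such bound.} Take $K_{xx}=K_{yy}=1$, $K_{xy}=-1/2$ and $\m V_0={\rm diag}(a,1)$ with $a>1$. Then $I_0=0$, and $\Gamma_\tau\le0$ for all $\tau$. Since $v_x-v_y=(a-1)e^{-2t}$, the weight in Eq.~\eqref{planar} is
\begin{align}
w_t=\frac12-\frac{a-1}{2[(a+1)\cosh t+e^{2t}\tr\m W_t]},
\end{align}
which increases to $1/2$. Integration by parts gives
\begin{align}
\int_0^\infty dt\,\dot I^{\rm X}_t=\frac{I_\infty}2-\int_0^\infty I_t\,dw_t\le\frac{I_\infty}2-(w_2-w_1)\min_{1\le t\le2}I_t .
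\end{align}
Let $a\to\infty$. Then $I_\infty$ is fixed and $w_2-w_1$ has a positive limit. On $[1,2]$, the product $v_xv_y$ is of order $a^2$ and $\det\m V_t$ is of order $a$, so $I_t$ diverges uniformly. The integrated information flow therefore tends to $-\infty$. The subsystem $\rm X$ consumes an unlimited amount of newly acquired information, and Theorem~\ref{th1} says that it always dissipates at least as much.

\subsection{An excess demon without feedback}

The term in $\m\Omega$ cannot be dropped from the excess bound. Consider
\begin{align}
\m M=\begin{pmatrix}1&0\\-g&1\end{pmatrix},\qquad \m V_0={\rm diag}(1,1/g).
\end{align}
Here $I_0=0$, and $\rm X$ is a stationary process that does not feel $\rm Y$, so $\sigma^{\rm X}_t=0$. Nevertheless,
\begin{align}
\Gamma^{\rm ex}_\infty=\tfrac13\ln g+O(1)\qquad(g\to\infty).
\label{third}
\end{align}
To verify this, we solve for the covariance. We find $v_x=1$, $c=g(1-e^{-2t})/2$ and $v_y=c^2+\Delta$, with
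\begin{align}
\Delta=\frac{e^{-2t}}g+1-e^{-2t}+\frac{g^2}2e^{-2t}(\sinh2t-2t).
\end{align}
Equation~\eqref{planar} becomes
\begin{align}
\sigma^{\rm ex;X}_t=\frac{\dot v_y-v_y\dot\Delta/\Delta}{2(1+v_y)}+\frac{(c\dot\Delta-2\Delta\dot c)^2}{4\Delta(1+v_y)^2}.
\end{align}
This is $O(g)$ for $t\le1/g$, and it is $O(te^{-2t})$ uniformly in $g\ge1$ for $t\ge1$. Both ranges contribute $O(1)$. In between, $c\simeq gt$, $1+v_y\simeq g^2t^2$ and $\Delta\simeq\frac23g^2t^3$. These relations and their time derivatives hold with relative error $O(t+g^{-2}t^{-2})$, and the denominators are bounded below by fixed multiples of their leading terms. Hence $\sigma^{\rm ex;X}_t=-\frac1{2t}+\frac1{6t}+O(1+g^{-2}t^{-3})$, and integration over $[1/g,1]$ gives Eq.~\eqref{third}.

\subsection{A long-lived excess demon}

Linear growth in $\tau$ occurs with $d^{\rm X}=1$ and $d^{\rm Y}=3$. Let
\begin{align}
\m M=\begin{pmatrix}1&0&0&0\\-1&1&0&0\\0&1/2&1&\omega\\-1&0&-\omega&1\end{pmatrix}.
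\label{four}
\end{align}
Its eigenvalues are $1,1,1\pm i\omega$, and again $\rm X$ does not feel $\rm Y$. We show that for each sufficiently small $\omega>0$ there are constants $c_1,c_2>0$ with the following property. For every $\tau$, some Gaussian initial state with $I_0=0$ has
\begin{align}
\Gamma^{\rm ex}_\tau\ge c_1\tau-c_2 .
\label{linear}
\end{align}
Multiplying $\m M$ by a positive number only rescales time and length. Thus $\|\m\Omega\|\tau$ in the excess bound of Theorem~\ref{th3} cannot be replaced by a function of it that grows sublinearly.

The idea is to give $\rm Y$ a very large variance in all directions but one, and to let the dynamics turn the remaining direction. Let $\m M^{\rm YY}$ be the lower right $3\times3$ block. The vector
\begin{align}
\bs h_t=e^t\big(1+\tfrac12\sin\omega t,\ \omega\cos\omega t,\ \omega\sin\omega t\big)^\top
\end{align}
solves $\dot{\bs h}=(\m M^{\rm YY})^\top\bs h$. Put $\bs n_t=\bs h_t/|\bs h_t|$. We take $x_0$ of unit variance, and an independent $\bs y_0$ of covariance $\m I+\Lambda(\m I-\bs n_0\bs n_0^\top)$. The coordinate $y'=\bs n_t\cdot\bs y$ obeys $\dot y'=-\kappa_ty'+\beta_tx+\sqrt2\xi'_t$, with $\kappa_t=d_t\ln|\bs h_t|$ and $\beta_t=\bs n_t\cdot(1,0,1)^\top$. The covariance of $(x,y')$ is therefore independent of $\Lambda$:
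\begin{align}
v_x=1,\qquad\dot c=-(1+\kappa_t)c+\beta_t,\qquad\dot v_y=-2\kappa_tv_y+2\beta_tc+2 .
\label{visible}
\end{align}
Appendix~\ref{appC} shows that, as $\Lambda\to\infty$, the rate $\sigma^{\rm ex;X}_t$ of the full system converges uniformly on $[0,\tau]$ to Eq.~\eqref{planar} evaluated along Eq.~\eqref{visible}.

With $\varphi=\omega t$, we have
\begin{align}
(\kappa_t,\beta_t)=(1,1)+\omega(a_1,a_2)+O(\omega^2),\qquad (a_1,a_2)=\frac{(\cos\varphi,\,2\sin\varphi)}{2+\sin\varphi},
\end{align}
and the $\varphi$-derivatives of the remainder are also $O(\omega^2)$. Equation~\eqref{visible} is linear and triangular, with decay rates close to $2$, so its solution converges exponentially to a periodic one. The instantaneous fixed point is $c=\beta/(1+\kappa)$, $v_y=(1+\beta c)/\kappa$. Its first two time derivatives are $O(\omega^2)$ and $O(\omega^3)$. By variation of constants, the periodic solution differs from it by $O(\omega^2)$, and the time derivative of the difference is $O(\omega^3)$.

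At $\kappa=\beta=1$, the fixed point has $\partial(v_y,c)/\partial(\kappa,\beta)=-5/8$ and $\partial(w,I)/\partial(v_y,c)=8/125$. Over one period, therefore,
\begin{align}
\oint w\,dI=-\frac{\omega^2}{25}\oint a_1\,da_2+O(\omega^3),\qquad\oint a_1\,da_2=\int_0^{2\pi}\frac{4\cos^2\varphi\,d\varphi}{(2+\sin\varphi)^3}>0 .
\end{align}
The dissipative term $\oint dt\,w^2\dot\theta^2$ is only $O(\omega^3)$. A similar competition between an enclosed area and dissipation governs the driven Gaussian engines of Ref.~\cite{Movilla}. For small $\omega$ the yield per period is positive. Choosing $\Lambda$ large enough for the given $\tau$ proves Eq.~\eqref{linear}.

\section{Discussions}
\label{sec5}

In a harmonic potential of constant stiffness, a demon can gain at most the information it starts with, and it can come arbitrarily close to this amount. Since the initial time is arbitrary, each later episode of negative $\sigma^{\rm X}_t$ likewise yields at most the mutual information at its start. To gain more, a linear demon needs a modulated stiffness or a nonreciprocal coupling. For perturbations of a positive semidefinite stiffness, Theorem~\ref{th2} bounds what either can add.

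The last two examples bear on the interpretation of the excess demon. Its yield can be arbitrarily large while $\rm X$ stays in equilibrium and exchanges no heat on average. With a nonconservative force, $\Gamma^{\rm ex}_\tau$ is the yield of the conservative protocol that reproduces $p_t$, and it need not indicate any gain in the actual process.

Several questions remain open. We have not optimized the constants $16$ and $32$, and we do not know whether growth faster than logarithmic is possible for $d^{\rm X}=d^{\rm Y}=1$ with a constant drift. Theorem~\ref{th3} needs a Gaussian state, because otherwise the conservative force that reproduces $p_t$ is generally nonlinear. We do not expect Theorem~\ref{th1} to hold for general anharmonic potentials, where one coordinate of $\rm Y$ could serve as a clock that modulates the stiffness of the others. Finally, the frozen-memory bound has a finite-time refinement by optimal transport~\cite{Kamijima}. We have proved such a refinement only for the displacement of the mean. It would be interesting to know whether, for $\m K\succeq0$, this term in Eq.~\eqref{main} can be replaced by $\mathcal W_2(p^{\rm X}_0,p^{\rm X}_\tau)^2/\tau$, possibly at the expense of the last term.

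\appendix

\section{Variational formulas for $\F$}
\label{appA}

We prove Lemma~\ref{Flemma}. For $a,r\ge0$, let $f(a,r)=\inf_{c>0}[\ln(c^{-1}+r^2)+ca^2]$. If $r=1$ and $a=\gamma^{-1}-\gamma$ with $0<\gamma<1$, the bracket is convex in $c$ and stationary at $c=\gamma^2/(1-\gamma^2)$. This gives $f(a,1)=\psi(a)$, which also holds at $a=0$. Rescaling $c$ gives $f(a,r)=2\ln r+\psi(a/r)$ for $r>0$, and $f(1,0)=1$.

Let $\m T$ and $\m T'$ be upper triangular. Write $\m C=\m L\m L^\dagger$, with $\m L$ upper triangular and diagonal entries $l_i>0$. Then
\begin{align}
\ln\det(\m C^{-1}+\m T'^\dagger\m T')+\tr(\m C\m T^\dagger\m T)
&=\ln\det[\m I+(\m T'\m L)^\dagger\m T'\m L]-\sum_i\ln l_i^2+\|\m T\m L\|^2\nonumber\\
&\ge\sum_i\big[\ln(l_i^{-2}+|T'_{ii}|^2)+l_i^2|T_{ii}|^2\big].
\end{align}
For the inequality, the Cauchy--Binet formula writes the determinant as the sum of the squared moduli of all minors of $\m T'\m L$, including the empty one. We keep only the principal minors, and only the diagonal of $\m T\m L$. Hence
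\begin{align}
\F(\m T^\dagger\m T,\m T'^\dagger\m T')\ge\sum_if(|T_{ii}|,|T'_{ii}|).
\label{triangular}
\end{align}
Equality holds for diagonal $\m T$ and $\m T'$, as diagonal $\m C$ shows.

Part (a) follows by taking $\m T'=\m I$ and triangularizing $\m T$ with a unitary matrix. For part (b), we use Eq.~\eqref{congruence} to make $\m A+\m R$ the identity and $\m A$ diagonal. The equality case then gives the formula with $\chi(s)=f(s,\sqrt{1-s^2})$. In terms of $u=1-\gamma^2\in[0,1]$,
\begin{align}
s=\frac{u}{\sqrt{1-u+u^2}},\qquad\chi=u-\ln(1-u+u^2),\qquad\frac{d\chi}{ds}=2(1-u)\sqrt{1-u+u^2}\in[0,2].
\end{align}
Since $\chi(0)=0$ and $\chi(1)=1$, the proof is complete.

\section{Perturbation of a harmonic potential}
\label{appB}

We prove Theorem~\ref{th2}. By Theorem~\ref{th1} we may assume $\delta>0$. Put $n=d^{\rm X}$ and $\varepsilon=\delta\tau$. A superscript $0$ marks quantities computed with $\m B_t=0$, and $\|\cdot\|_2$ is the norm of $L^2(0,\tau)$. We show that
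\begin{align}
\Psi\ge\tr[\m I-(\m G^0)^2]-20n\varepsilon,\qquad q\ge-\frac12\tr(\m I-\m G^0_{2\tau})-6n\varepsilon .
\label{goal}
\end{align}
Since $\m G^0_{2\tau}\succeq(\m G^0)^2$, these imply $q+\Psi/2\ge-16n\varepsilon$, and Lemma~\ref{reduction} gives the theorem.

\subsection{Bound on $\Psi$}

Fix a nonzero $\bs x\in\mathbb R^n$, and let $\bs r_t=\m P(t,0)\m\Pi^\top\bs x$ and $\tilde{\bs r}_t=\m P(\tau,\tau-t)^\top\m\Pi^\top\bs x$. Both reduce to $\bs r^0_t=e^{-\m Kt}\m\Pi^\top\bs x$ when $\m B_t=0$. Duhamel's formula reads $\bs r^0_t=\tilde{\bs r}_t+\int_0^tds\,e^{-\m K(t-s)}\m B^\top_{\tau-s}\tilde{\bs r}_s$, so $\|\bs r^0\|_2\le(1+\varepsilon)\|\tilde{\bs r}\|_2$. Because $\bs x^\top\m N\bs x=2\|\tilde{\bs r}\|_2^2$, we get $\m N\succeq(1+\varepsilon)^{-2}\m N^0$. With $\m R=\m G^\top(\m N^0)^{-1}\m G$, Eq.~\eqref{detid} then gives
\begin{align}
\Psi\ge\ln\det\m N^0+\F(\m A,\m R)-2n\varepsilon .
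\label{psi1}
\end{align}

To compare $\F(\m A,\m R)$ with $\F(\m A^0,\m R^0)$, consider the vector
\begin{align}
v=\big(\sqrt2\,\dot{\m G}_t\bs x,\ (\m N^0)^{-1/2}\m G\bs x\big)\in L^2(0,\tau;\mathbb R^n)\oplus\mathbb R^n .
\end{align}
Its two components have squared norms $\bs x^\top\m A\bs x$ and $\bs x^\top\m R\bs x$. The Cauchy--Schwarz inequality and $\m N^0\preceq2\tau\m I$ give
\begin{align}
|v|^2\ge\frac{2|\bs x-\m G\bs x|^2}\tau+\frac{|\m G\bs x|^2}{2\tau}\ge\frac{2|\bs x|^2}{5\tau},
\label{vlower}
\end{align}
and the same holds for $v^0$.

The difference $\bs d=\bs r-\bs r^0$ solves $\dot{\bs d}+\m K\bs d=-\m B\bs r$ with $\bs d_0=\bs0$. Squaring and integrating gives
\begin{align}
\|\m B\bs r\|_2^2=\|\dot{\bs d}\|_2^2+\|\m K\bs d\|_2^2+\bs d_\tau^\top\m K\bs d_\tau\ge\|\dot{\bs d}\|_2^2 .
\end{align}
For every $\bs a\in\mathbb R^n$, Duhamel's formula also gives $|\bs a\cdot\m\Pi\bs d_\tau|^2\le\frac12(\bs a^\top\m N^0\bs a)\|\m B\bs r\|_2^2$. Together these imply $|v-v^0|^2\le\frac52\|\m B\bs r\|_2^2$. Using $|\bs r_t|\le e^{\delta t}|\bs x|$ and Eq.~\eqref{vlower}, we conclude that
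\begin{align}
|v-v^0|\le\eta|v|,\qquad\eta=\tfrac52\varepsilon e^\varepsilon .
\end{align}

It follows first that $\m A^0+\m R^0\preceq(1+\eta)^2(\m A+\m R)$. Second, the unit vectors $v/|v|$ and $v^0/|v^0|$ differ by at most $2\eta$. The ratio $[\bs x^\top\m A\bs x/\bs x^\top(\m A+\m R)\bs x]^{1/2}$ therefore differs from its unperturbed value by at most $2\eta$, for every $\bs x$. By the min--max principle, the ordered numbers in Lemma~\ref{Flemma}(b) satisfy $|s_i-s_i^0|\le2\eta$. That lemma gives
\begin{align}
\F(\m A^0,\m R^0)-\F(\m A,\m R)\le2n\ln(1+\eta)+n\min\{1,4\eta\}\le7n\varepsilon+11n\varepsilon .
\end{align}
In the last step we used $1+\eta\le e^{7\varepsilon/2}$, and $e^\varepsilon\le1.1$ for $\varepsilon\le1/11$. Equation~\eqref{psi1} and Lemma~\ref{balance} now prove the first inequality of Eq.~\eqref{goal}.

\subsection{Bound on $q$}

The integrand of $q$ is the sum of $q_{\bs e}(t)=\bs e^\top(\m M_t\m W_t\m M_t^\top-\m M_t)\bs e$ over the $n$ coordinate vectors $\bs e$ of $\rm X$. Any smooth path $\bs g_s$ with $\bs g_0=\bs0$ satisfies $\bs g_t=\int_0^tds\,\m P(t,s)(\dot{\bs g}_s+\m M_s\bs g_s)$. Completing the square gives, for any vector $\bs a$,
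\begin{align}
\bs a^\top\m W_t\bs a\ge2\bs a\cdot\bs g_t-\frac12\int_0^tds\,|\dot{\bs g}_s+\m M_s\bs g_s|^2 .
\end{align}
Write $\m M_s=\m L+\m B'_s$, with $\m L=\m K+\delta\m I$ and $\m B'_s=\m B_s-\delta\m I$. For fixed $t$, choose $\bs a=\m M_t^\top\bs e$ and
\begin{align}
\bs g_s=(\m I-e^{-2\m Ls})e^{-\m L(t-s)}\bs e,\qquad\bs u_s:=\dot{\bs g}_s+\m L\bs g_s=2\m Le^{-\m L(t-s)}\bs e .
\end{align}
Since $\frac12\int_0^tds\,|\bs u_s|^2=\bs e^\top\m L(\m I-e^{-2\m Lt})\bs e$, we obtain
\begin{align}
q_{\bs e}(t)\ge-\bs e^\top\m Le^{-2\m Lt}\bs e+\bs e^\top\m B'_t(\m I-2e^{-2\m Lt})\bs e-\frac12\int_0^tds\,|\m B'_s\bs g_s|^2-\int_0^tds\,\bs u_s\cdot\m B'_s\bs g_s .
\end{align}
The operator norm of $\m B'_s$ is at most $2\delta$, so the second term is at least $-2\delta$. As $|\bs g_s|\le e^{-\delta(t-s)}$, the third term is at least $-\delta$. In the fourth term, $\bs u_s\cdot\bs g_s\ge0$, so replacing $\m B'_s$ by $\m B_s$ can only lower it. In an orthonormal eigenbasis of $\m L$, with eigenvalues $l_i$, integration over $t$ at fixed $s$ gives
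\begin{align}
\int_s^\tau dt\,|\bs u_s\cdot\m B_s\bs g_s|\le\sum_{i,j}\frac{2l_i}{l_i+l_j}|e_i|\,|(\m B_s)_{ij}|\,|e_j|\le2\|\m B_s\|\le2\delta .
\end{align}
Altogether, $\int_0^\tau dt\,q_{\bs e}(t)\ge-\frac12(1-\bs e^\top e^{-2\m L\tau}\bs e)-5\varepsilon$. Finally, $\bs e^\top e^{-2\m L\tau}\bs e\ge\bs e^\top e^{-2\m K\tau}\bs e-2\varepsilon$. Summing over $\bs e$ proves the second inequality of Eq.~\eqref{goal}.

\section{Excess dynamics in the limit of large variance}
\label{appC}

For the system of Eq.~\eqref{four}, let $\m E_t$ be the $4\times2$ matrix with orthonormal columns $\bs e=(1,\bs0)$ and $(0,\bs n_t)$. Note that $\m E^\top\dot{\m E}=0$. The covariance has the form $\m V_t=\bar{\m V}_t+\Lambda\m H_t$, where $\bar{\m V}_t\succ0$ and $\m H_t\succeq0$ do not depend on $\Lambda$. Since $\bs h_t\cdot e^{-\m M^{\rm YY}t}\bs y=\bs h_0\cdot\bs y$, the kernel of $\m H_t$ is exactly the column space of $\m E_t$. Thus $\m H\m E=0$ and $\dot{\m H}\m E=-\m H\dot{\m E}$, and $\m V\m E$ is independent of $\Lambda$.

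All estimates below are uniform on $[0,\tau]$ as $\Lambda\to\infty$. The matrix $\m S=\m V^{-1}-\m K^*$ is bounded, by Eq.~\eqref{close} and $\m V\succeq\bar{\m V}$. Multiplying $\m S\m V+\m V\m S=\dot{\m V}$ by $\m E$ on the right gives $\Lambda\m H(\m S\m E+\dot{\m E})=O(1)$. Hence
\begin{align}
\m S\m E=\m E\m s-\dot{\m E}+O(\Lambda^{-1}),\qquad\m s:=\m E^\top\m S\m E .
\label{SE}
\end{align}
Let $\m v=\m E^\top\m V\m E$ be the covariance of $(x,y')$. Inserting Eq.~\eqref{SE} in $\m E^\top(\m S\m V+\m V\m S)\m E=\m E^\top\dot{\m V}\m E$ gives $\m s\m v+\m v\m s=\dot{\m v}+O(\Lambda^{-1})$. So $\m s$ converges to the excess velocity gradient of the two-dimensional path $\m v_t$.

The first column of $\dot{\m E}$ vanishes, so $\m S\bs e$ equals the first column of $\m E\m s$ up to $O(\Lambda^{-1})$. Because $\m V\m E=O(1)$ and $\m V=O(\Lambda)$, this gives $(\m S\m V\m S)_{xx}=(\m s\m v\m s)_{xx}+O(\Lambda^{-1})$. Also $S_{xx}=s_{xx}$. By Eqs.~\eqref{flows} and~\eqref{sigmaex}, $\sigma^{\rm ex;X}_t$ converges uniformly to its two-dimensional value.

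\end{document}
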